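# Lifted Action Models from Action Traces in Polynomial Time: Sound Learning without Feature Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

The SIFT algorithm of Gösgens, Jansen, and Geffner recovers a lifted planning model, predicates included, from sequences of actions. Its soundness and completeness theorem rests on testing all sets of action patterns, so its time and output can be exponential in the number $m$ of patterns. We replace this enumeration by linear algebra over the two-element field. The resulting method runs in polynomial time and returns a lifted STRIPS model with implicit action arguments and $O(m^3)$ predicates. For any traces from any well-formed hidden domain, the model generates those traces and nothing that the hidden domain cannot generate. It rejects $O(m^3)$ valid traces in the course of learning, whatever the number of hidden predicates and objects, and our bound is optimal in the worst case up to a constant factor. We also show that well-formed models without implicit arguments can be learned in polynomial time if and only if P = NP. If well-formedness is dropped from both the hidden and the learned model, the original guarantee of SIFT can be met in plain STRIPS in polynomial time.

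## Introduction

A learner that observes only actions has to invent the predicates that explain them. Gösgens, Jansen, and Geffner (2024) showed that this can be done for every STRIPS domain that is *well-formed*, meaning that effects always change the state. Their main result (Theorem 15) says that, given a complete set of traces, the instance learned by SIFT executes the traces and blocks their invalid one-step extensions.

Two difficulties remain. The first is time. SIFT tests each candidate predicate quickly, but there is one candidate for each set of action patterns. On a single trace of $n$ different nullary actions, all $2^n-1$ candidates pass the test and enter the output. The second is data. Some finite set of traces yields a correct domain (their Theorem 20), but the argument spends traces on each invalid candidate and says nothing about random samples.

We remove both difficulties with a method called SPAN. It does not look for the hidden predicates themselves. It computes bases of vector spaces that must contain them, and uses the basis vectors as predicates. The table lists the results, where $N\le 2m^3$.

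| | Hidden domain | Learned model | Guarantee | Time |
|---|---|---|---|---|
| SIFT | well-formed, complete traces | well-formed STRIPS | training traces and one more step | exponential |
| Theorems 8–10 | well-formed | STRIPS with implicit arguments | sound on all sequences, at most $N$ errors | polynomial |
| Theorem 11 | well-formed | well-formed STRIPS | sound on all sequences, at most $N$ errors | polynomial with an NP oracle; NP-hard |
| Theorem 12 | any STRIPS | STRIPS | training traces and one more step | polynomial |

We start with an example, related work, and background. The formulation, the main theorem, and the generalization bounds come next, followed by the computation and the limits of the approach. Proofs are in the appendix.

## Preview

Take the Delivery trace used by Gösgens et al. (2024):

$$pick(o,c),\ move(c,c'),\ drop(o,c'),\ pick(o,c').$$

Suppose that a hidden atom $f(x)$ must be false whenever $pick(x,\_)$ is applied. There are six argument positions in the three actions. For each one, let an unknown bit say whether the action flips $f$ on the object in that position. The atom $f(o)$ has the same value before both pick actions, so

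$$B(pick[1])+B(drop[1])=0 \pmod 2 .$$

This equation has 32 solutions, and the trace does not tell us which is right. We do not need to know. If two atoms are false whenever $pick(x,\_)$ is applied, then so is their exclusive or. Five predicates forming a basis of the solutions therefore enforce the preconditions of all 32.

A hidden predicate may occur in the preconditions of many actions, and guessing these occurrences would again take exponential time. We will see that it is enough to consider them two at a time.

## Related Work

**Learning from actions:** LOCM learns lifted models from action traces heuristically (Cresswell, McCluskey, and West 2013), and Bonet and Geffner (2020) learn them from state graphs with SAT solvers. SIFT is the closest work, and we take from it the setting, the action patterns, and the use of static predicates to restrict groundings. It has since been extended to traces with missing arguments (Gösgens, Jansen, and Geffner 2026). The extension calls SIFT as a subroutine and is shown to be correct for some set of traces. Núñez-Molina, Gómez, and Geffner (2025) train transformers on positive and negative propositional traces. We know of no earlier polynomial bound on time or data for the task solved by SIFT.

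**Petri nets:** Consistent nullary features correspond to the regions of a transition system. Synthesis of elementary nets is NP-complete (Badouel, Bernardinello, and Darondeau 1997). Schmitt (1996) showed that it becomes polynomial when transitions may flip places, and Tredup and Rosenke (2018) extended this to nets with tests. The use of flips and of equations modulo 2 along a spanning tree comes from this work, as does the use of one-in-three satisfiability for hardness. For propositional traces from one initial state, their equations would already give the one-step guarantee with flip effects. Synthesis, however, reproduces a given ground system. Our results concern a hidden lifted domain, unknown initial states, and behavior outside the data. Other work learns restricted classes of nets from examples (Hiraishi 1992) or from queries (Esparza, Leucker, and Schlund 2011).

**Safe learning:** Stern and Juba (2017) and Juba, Le, and Stern (2021) learn sound action models from polynomially many trajectories, but they observe the states and know the predicates. Bounding errors by the length of a chain of subspaces is a standard technique (Helmbold, Sloan, and Warmuth 1992).

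## Background

A STRIPS *domain* $D$ has predicates and action schemas $a(x)$, whose preconditions and effects are positive or negative literals over the arguments $x$. An *instance* $P=\langle D,I\rangle$ adds a finite set of objects and an initial state $I$. The action names and arities are fixed throughout, and $r$ is the largest arity.

We assume that the arguments of a ground action or atom are distinct objects. This loses no generality. Otherwise, split each action name and predicate into one copy per equality pattern of its arguments, so that $a(o,o,o')$ is read as a binary action on $(o,o')$. Splitting preserves state graphs and well-formedness, and it can be applied to traces without knowing $D$. It multiplies the number $m$ defined below by at most $r!\le m$. All statements refer to the actions after splitting.

### Traces and Runs

An *extended trace* is a finite directed graph $G$ whose edges are labeled with ground actions. A plain trace is a chain. A finite set $T$ of extended traces is identified with its disjoint union, and $E$ denotes its number of edges. Connectivity ignores edge directions.

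A *run* of $D$ on $G$ assigns a state to each node so that the action on each edge is applicable in the source state and produces the target state. The domain *accepts* $G$ if it has a run on $G$, and $L(D)$ is the set of accepted graphs. Two domains are *equivalent* if they accept the same graphs. A graph is *rooted* if all nodes are reachable from a given root. A rooted graph is *drawn from* $P=\langle D,I\rangle$ if some run assigns $I$ to the root.

Theorem 15 of Gösgens et al. (2024) concerns a set $T$ of traces from the initial state of a well-formed instance $P$. It assumes that $T$ is *complete*: every predicate is changed in $T$, and the atoms of $I$ are those mentioned by the actions in $T$. Its conclusions are:

- **(S1)** Every $\tau\in T$ is applicable in the learned instance.
- **(S2)** If a ground action occurring in $T$ is inapplicable in $P$ after some $\tau\in T$, then it is inapplicable after $\tau$ in the learned instance.

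## Formulation

Until Theorem 12, we keep the assumption that SIFT makes on the domain.

**Assumption 1.** The hidden domain is *well-formed*: the complement of each effect of an action is among its preconditions.

### Action Patterns and Parity Features

An *action pattern* $a[t]$ of arity $k$ consists of an action name and a tuple $t$ of $k$ distinct argument positions. Let $\Pi_k$ be the set of these patterns, $m_k=|\Pi_k|$, and $m=\sum_{k=0}^r m_k$. For bounded arity, $m$ is linear in the number of action names.

A ground action $a(c_1,c_2,\dots)$, or an edge with this label, *matches $a[t]$ at* the tuple $o=(c_{t_1},\dots,c_{t_k})$. Because arguments are distinct, an action matches at most one pattern at any given tuple.

**Definition 1 (Parity features).** A *parity feature* is a triple $f=\langle k,B,R\rangle$, where $B\subseteq\Pi_k$ is a set of *flips* and $R\subseteq\Pi_k\times\{0,1\}$ is a non-empty set of *tests*. A *parity domain* is a finite set of parity features. An action that matches $\alpha$ at $o$ requires $f(o)=b$ if $(\alpha,b)\in R$, and inverts $f(o)$ if $\alpha\in B$.

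A feature is *well-formed* if each of its flips occurs in a test. A flip tested for 0 is an add effect, and a flip tested for 1 is a delete effect. Up to unused predicates, the well-formed STRIPS domains are thus exactly the parity domains with well-formed features. Static predicates have $B=\emptyset$.

**Definition 2 (Consistency).** The feature $\langle k,B,R\rangle$ is *consistent* with $G$ if for each $k$-tuple $o$ there is a 0/1 coloring $h$ of the nodes such that, for every edge $e$ from $u$ to $v$:

1. $h(u)\ne h(v)$ iff $e$ matches a pattern of $B$ at $o$;
2. $h(u)=b$ whenever $e$ matches $\alpha$ at $o$ and $(\alpha,b)\in R$.

The coloring gives the values of $f(o)$. Different atoms evolve independently, so a parity domain accepts $G$ iff all of its features are consistent with $G$.

### Pairs of Tests

We identify a set $B\subseteq\Pi_k$ with its indicator vector over $\mathbb F_2$. A pattern $a[t]$ is *increasing* if $t_1<\dots<t_k$.

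**Definition 3 (Pair spaces).** An *anchor pair* is a pair $(\alpha,\beta)\in\Pi_k^2$ with $\alpha$ increasing. For $w=(B,b)\in\mathbb F_2^{m_k+1}$, let

$$f_{\alpha\beta}(w)=\langle k,B,\{(\alpha,0),(\beta,b)\}\rangle,$$

and let $W_{\alpha\beta}(G)$ be the set of vectors $w$ for which $f_{\alpha\beta}(w)$ is consistent with $G$.

There are $m_k^2/k!$ anchor pairs of arity $k$, so the total number of coordinates is

$$N=\sum_{k=0}^{r}\frac{m_k^2(m_k+1)}{k!}\ \le\ 2m^3 .$$

## Feature Consistency

Two operations leave consistency unchanged. One reorders the arguments of a feature by applying the same permutation to all of its patterns. The other complements the feature by inverting all test values.

A *reduct* of $f$ is obtained by keeping two of its tests, possibly equal, and then reordering and complementing so that the first test has an increasing pattern and value 0. Every reduct has the form $f_{\alpha\beta}(w)$.

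**Theorem 4 (Two tests suffice).** A parity feature is consistent with $G$ iff all of its reducts are.

The reason is that the flips determine a coloring up to one bit per connected component. Each test occurrence fixes that bit, so any conflict is a conflict between two of them.

**Theorem 5 (Linearity).** Each $W_{\alpha\beta}(G)$ is a linear subspace, and a basis can be computed in time polynomial in $m$ and the size of $G$.

## From Features to Domains

SPAN outputs the bases.

**Definition 6 (Learned domain).** The domain $\hat D_T$ consists of the features $f_{\alpha\beta}(w)$, where $(\alpha,\beta)$ ranges over the anchor pairs and $w$ over a basis of $W_{\alpha\beta}(T)$.

**Definition 7 (Learned instance).** Let $G$ be a rooted graph accepted by $\hat D_T$. The instance $\hat P_{T,G}$ of $\hat D_T$ starts in the root state of some run on $G$, and allows only the ground actions that occur in $G$.

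As in SIFT, the restriction on ground actions is expressed with one static predicate per action name. It cannot be avoided, since a hidden static precondition could forbid any ground action not seen in the instance.

Our main result is the following.

**Theorem 8 (Soundness and completeness in polynomial time).** Let $D$ be well-formed and let $T\subseteq L(D)$ be any finite set of extended traces. The domain $\hat D_T$ has at most $N$ predicates and is computed in time polynomial in $E$ and $m$. Moreover:

1. $T\subseteq L(\hat D_T)\subseteq L(D)$.
2. Let $G$ be drawn from any instance $P$ of $D$ and accepted by $\hat D_T$. Then $\hat P=\hat P_{T,G}$ is computed in polynomial time, and:
   - every path from the root of $G$ is applicable in $\hat P$;
   - every action sequence applicable in $\hat P$ is applicable in $P$;
   - sequences that reach the same state in $\hat P$ reach the same state in $P$.

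Properties (S1) and (S2) follow by merging the training traces at their initial node and using the resulting graph as both $T$ and $G$. The theorem needs no completeness condition and allows static predicates. The training traces may come from different instances, and $P$ need not be one of them. By the last item, a plan found in $\hat P$ for reaching the state at a node of $G$ also reaches the state at that node in $P$.

### Flips in STRIPS

The learned instance can be given to a STRIPS planner. Add two objects $0,1$ and the static atoms $val_0(0)$, $val_1(1)$, $other(0,1)$, $other(1,0)$. Represent "$f(o)$ has value $z$" by an atom $f'(o,z)$. Write $x_t$ for the arguments of $a(x)$ selected by $t$, and use fresh variables $z,z'$ for each test and flip:

- A test $(a[t],b)$ becomes the preconditions $f'(x_t,z)$ and $val_b(z)$.
- A flip $a[t]$ becomes the preconditions $f'(x_t,z)$, $other(z,z')$, $\neg f'(x_t,z')$ and the effects $\neg f'(x_t,z)$, $f'(x_t,z')$.

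For each atom $f(o)$ mentioned by an allowed action, exactly one of $f'(o,0)$ and $f'(o,1)$ is made true initially, and the actions preserve this. The new variables are therefore determined by the state, and the state graph is unchanged. The result is a well-formed lifted STRIPS model of linear size. Its extra arguments are implicit in the sense of the STRIPS+ language of Jansen, Gösgens, and Geffner (2025).

## Generalization

By Theorem 8, the only possible error of $\hat D_T$ is to reject a valid trace. Adding that trace to $T$ lowers the dimension of a pair space, which can happen only $N$ times.

**Theorem 9 (Generalization).** Let $D$ be well-formed.

1. In any sequence $G_1,G_2,\dots$ from $L(D)$, at most $N$ graphs are rejected by the domain learned from their predecessors.
2. Let $T$ consist of $\ell\ge\frac2\varepsilon\left(N\ln2+\ln\frac1\delta\right)$ independent draws from any distribution on $L(D)$. With probability at least $1-\delta$, the domain $\hat D_T$ rejects a new draw with probability at most $\varepsilon$.
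3. Every family $\mathcal G\subseteq L(D)$ contains a set $T$ of at most $N$ graphs with $\mathcal G\subseteq L(\hat D_T)$. In particular, at most $N$ suitable extended traces make $\hat D_T$ equivalent to $D$.
4. If $\hat D_T$ is equivalent to $D$ and $G$ is drawn from $P$, the state graph of $\hat P_{T,G}$ is isomorphic to that of $P$ restricted to the ground actions in $G$.

These bounds do not depend on the number of hidden predicates, the number of objects, or the length of the traces.

They are also essentially the best possible. A *learner* is any map from finite sets $T$ to sets of accepted graphs. It is *sound* for a class of domains if its output is contained in $L(D)$ whenever $D$ is in the class and accepts $T$.

**Theorem 10 (Optimality).** Consider $n\ge3$ action names of arity $r$, and a learner that is sound for the well-formed domains with at most one predicate. For some domain in this class:

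1. There is a sequence of plain traces on which the learner makes at least $N/250$ rejections.
2. For each $\varepsilon\le1/2$, there is a distribution on plain traces for which the learner needs at least $N/(2000(r+1)\varepsilon)$ draws to reach rejection probability at most $\varepsilon$ with confidence $1/2$.

Thus, for fixed arity, the optimal number of errors is $\Theta(n^3)$, and the optimal sample size at constant confidence is $\Theta(n^3/\varepsilon)$. SPAN attains both in polynomial time.

## Implementation

We now give the linear system for $W_{\alpha\beta}(G)$, where $G$ has $E$ edges. Only tuples $o$ at which some edge matches a pattern matter, and there are at most $Em$ of them. Let $\chi_o(e)\in\mathbb F_2^{m_k}$ be the unit vector of the pattern matched by $e$ at $o$, or zero if there is none. Fix a spanning tree and a base node in each component. Let $\pi_o(v)$ be the sum of $\chi_o$ along the tree path from the base node to $v$.

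**Flip equations.** A coloring satisfies condition 1 of Definition 2 on the tree edges iff $h(v)=c+B\cdot\pi_o(v)$, with one constant $c$ per component. It satisfies the condition on all edges iff, in addition,

$$B\cdot\big(\pi_o(u)+\chi_o(e)+\pi_o(v)\big)=0$$

for each edge $e$ from $u$ to $v$.

**Test equations.** For an edge leaving $u$, record the vector $y=(\pi_o(u),0)$ if it matches $\alpha$ at $o$, and $y=(\pi_o(u),1)$ if it matches $\beta$ at $o$. Both are recorded if it matches $\alpha=\beta$. Condition 2 says that $c=w\cdot y$ for every recorded $y$. A suitable $c$ exists iff

$$w\cdot(y+y_0)=0$$

for all such $y$, where $y_0$ is the first vector recorded for the same tuple and component.

There are at most $E^2m+2E$ equations per anchor pair, in $m_k+1$ unknowns. Gaussian elimination over all pairs takes $O(E^2m^5)$ operations. For plain traces the flip equations are trivial, and at most $2E$ equations per pair remain.

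## Limits

SIFT returns well-formed STRIPS models with no extra action arguments. The next result determines the price of that format.

**Theorem 11 (Well-formed output).**

1. In polynomial time with an NP oracle, one can compute from $T$ a well-formed STRIPS domain $D^*_T$ with the same action names and arities and at most $N$ predicates, such that $L(\hat D_T)\subseteq L(D^*_T)\subseteq L(D)$ for every well-formed $D$ accepting $T$. All numbered items of Theorems 8 and 9 hold for $D^*_T$.
2. Unless P = NP, no polynomial-time algorithm maps every complete set of traces to a well-formed STRIPS instance over the same actions that satisfies (S1) and (S2). This holds even for nullary actions.

Finally, we drop Assumption 1. It turns out to be unnecessary for (S1) and (S2), but necessary for sound learning from few traces.

**Theorem 12 (Arbitrary STRIPS).**

1. Let $T$ be a set of plain traces of total length $E$ from the initial state of any STRIPS instance. A STRIPS instance with the same action names and arities that satisfies (S1) and (S2) can be computed in time polynomial in $E$ and $m$.
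2. With $2j+2$ nullary actions, every learner that is sound for all STRIPS domains with at most one predicate makes $\binom{2j}{j}$ rejections on some sequence of traces from one such domain.

The instance in the first item need not be well-formed, so there is no conflict with Theorem 11.

## Discussion

Lifted action models can be learned soundly from action traces alone, in polynomial time and with an optimal number of errors. The argument rests on three facts: well-formed effects are flips, inconsistencies involve at most two tests, and for two fixed tests consistency is linear.

The learned predicates may be parities with no natural reading, whereas those of SIFT are often meaningful. The results are worst-case bounds, and we report no experiments. On small typed benchmarks, SIFT may well test fewer than $N$ features. We leave open how to handle noisy traces, and whether Theorem 8 can be obtained with a STRIPS output that has no extra arguments and is not required to be well-formed.

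## References

- Badouel, E.; Bernardinello, L.; and Darondeau, P. 1997. The synthesis problem for elementary net systems is NP-complete. *Theoretical Computer Science* 186: 107–134.
- Bonet, B.; and Geffner, H. 2020. Learning first-order symbolic representations for planning from the structure of the state space. *ECAI*.
- Cresswell, S.; McCluskey, T. L.; and West, M. 2013. Acquiring planning domain models using LOCM. *Knowledge Engineering Review* 28(2).
- Esparza, J.; Leucker, M.; and Schlund, M. 2011. Learning workflow Petri nets. *Fundamenta Informaticae* 113.
- Garey, M.; and Johnson, D. 1979. *Computers and Intractability*. Freeman.
- Gösgens, J.; Jansen, N.; and Geffner, H. 2024. Learning lifted STRIPS models from action traces alone: A simple, general, and scalable solution. arXiv:2411.14995.
- Gösgens, J.; Jansen, N.; and Geffner, H. 2026. Learning lifted action models from traces with minimal information about actions and states. arXiv:2605.18627.
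- Helmbold, D.; Sloan, R.; and Warmuth, M. 1992. Learning integer lattices. *SIAM Journal on Computing* 21(2).
- Hiraishi, K. 1992. Construction of a class of safe Petri nets by presenting firing sequences. *LNCS* 616: 244–262.
- Jansen, N.; Gösgens, J.; and Geffner, H. 2025. Learning lifted action models from traces of incomplete actions and states. arXiv:2508.21449.
- Juba, B.; Le, H. S.; and Stern, R. 2021. Safe learning of lifted action models. *KR*.
- Núñez-Molina, C.; Gómez, V.; and Geffner, H. 2025. From next token prediction to (STRIPS) world models. arXiv:2509.13389.
- Schmitt, V. 1996. Flip-flop nets. *STACS*.
- Stern, R.; and Juba, B. 2017. Efficient, safe, and probably approximately complete learning of action models. *IJCAI*.
- Tredup, R.; and Rosenke, C. 2018. Towards completely characterizing the complexity of Boolean nets synthesis. arXiv:1806.03703.

## Appendix

**Proof of Theorem 4.** Reordering a feature permutes the tuples $o$, and complementing it replaces each coloring $h$ by $1-h$. Neither affects consistency. Dropping tests preserves consistency, which gives one direction.

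Conversely, suppose that all reducts are consistent with $G$, and fix $o$. Since $R\neq\emptyset$, there is a reduct, so some coloring $h$ satisfies condition 1. On a connected component, the only colorings that do so are $h$ and $1-h$. If both violate condition 2 there, choose a test violated by $h$ and a test violated by $1-h$. The reduct for these two tests is inconsistent, a contradiction. Hence every component has a coloring that satisfies both conditions. ∎

**Proof of Theorem 5.** The Implementation section shows that $W_{\alpha\beta}(G)$ is the solution set of a homogeneous linear system that can be written down and solved in polynomial time. ∎

The next lemma lets us align a run with a given initial state.

**Lemma 13.** Let $D'$ be a parity domain that accepts $H$. Let $G$ be connected, and let $\mu$ map the nodes of $G$ to those of $H$, preserving labeled edges. Suppose that every label of $H$ occurs in $G$. Then for every run $s$ of $D'$ on $G$ there is a run $\varphi$ on $H$ with $\varphi\circ\mu=s$.

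*Proof.* Take a run $\rho$ on $H$. Atoms that no action mentions are irrelevant, so we may assume that $\rho$ and $s$ use the same atoms. View states as vectors over $\mathbb F_2$. Each ground action adds a fixed vector to the state. Since $s$ and $\rho\circ\mu$ are runs on the connected graph $G$, the vector $d=s(v)+\rho(\mu(v))$ does not depend on $v$.

If an action of $G$ tests an atom, both runs give that atom the same value at the source of the edge, so $d$ is zero on it. Every action of $H$ occurs in $G$. Adding $d$ to all states of $\rho$ therefore preserves all tests and flips, and $\varphi=\rho+d$ is the required run. ∎

**Proof of Theorem 8.** The bases have at most $N$ vectors in total, and Theorem 5 gives the time bound. A subspace contains a basis of $W_{\alpha\beta}(T)$ iff it contains all of $W_{\alpha\beta}(T)$. Hence

$$G\in L(\hat D_T)\iff W_{\alpha\beta}(T)\subseteq W_{\alpha\beta}(G)\ \text{ for all anchor pairs.}\tag{1}$$

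Disjoint graphs are colored independently, so

$$W_{\alpha\beta}(T\cup\{G\})=W_{\alpha\beta}(T)\cap W_{\alpha\beta}(G).\tag{2}$$

*Item 1.* By (1) and (2), $\hat D_T$ accepts each member of $T$. Now let $G\in L(\hat D_T)$, and let $f$ be a feature of $D$. It is consistent with $T$, so each of its reducts $f_{\alpha\beta}(w)$ has $w\in W_{\alpha\beta}(T)$. By (1), $w\in W_{\alpha\beta}(G)$. By Theorem 4, $f$ is consistent with $G$. This holds for all $f$, so $G\in L(D)$.

*Item 2.* A run $\hat s$ of $\hat D_T$ on $G$ is found by coloring $G$ once for each feature and each matched tuple. All other atoms are set to false. This takes polynomial time. Let $H$ be the state graph of $\hat P$. Since $G$ is rooted, $\hat s$ maps $G$ into $H$ and preserves labeled edges. This proves the first claim.

The domain $\hat D_T$ accepts $H$, so $D$ accepts $H$ by item 1. Let $s$ be the run of $D$ on $G$ that starts in the initial state $I$ of $P$. Lemma 13 with $\mu=\hat s$ gives a run $\varphi$ of $D$ on $H$ that maps the initial state of $\hat P$ to $I$. Any sequence that leads to a state $u$ in $\hat P$ is therefore applicable in $P$ and leads to $\varphi(u)$. This proves the other two claims. ∎

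**Proof of Theorem 9.** *Item 1.* The sum of the dimensions of the spaces $W_{\alpha\beta}(T)$ equals $N$ for $T=\emptyset$. By (2), it never increases when a graph is added. By (1) and (2), it decreases when a rejected graph is added.

*Item 2.* Let $T_i$ be the first $i$ draws, and let $e_i$ be the probability that $\hat D_{T_i}$ rejects a new draw. By (1) and (2), $e_0\ge e_1\ge\cdots$. Let $X_i$ indicate that draw $i$ is rejected by $\hat D_{T_{i-1}}$. Given the earlier draws, $2^{-X_i}$ has expectation $1-e_{i-1}/2$. Hence

$$Z=\prod_{i=1}^{\ell}\frac{2^{-X_i}}{1-e_{i-1}/2}$$

has expectation 1. By item 1, $\sum_i X_i\le N$. So $e_\ell>\varepsilon$ implies $Z\ge2^{-N}\exp(\varepsilon\ell/2)\ge1/\delta$. By Markov's inequality, this has probability at most $\delta$.

*Item 3.* Start with $T=\emptyset$, and add a rejected member of $\mathcal G$ while one exists. By item 1, this stops within $N$ steps. For $\mathcal G=L(D)$, Theorem 8 supplies the opposite inclusion.

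*Item 4.* Let $H$ be the state graph of $\hat P_{T,G}$, and $H'$ that of $P$ restricted to the actions in $G$. The proof of Theorem 8 gives a map $H\to H'$ that preserves the root and labeled edges. By equivalence, $\hat D_T$ accepts $H'$. Lemma 13, applied to $\hat D_T$ and the run $\hat s$ with $\mu=s$, gives such a map $H'\to H$. Both graphs are rooted and deterministic, so the two maps are inverse to each other. ∎

**Proof of Theorem 10.** Choose three disjoint groups of $\lfloor n/3\rfloor$ action names. Let $X_k,Y_k,Z_k$ be their sets of patterns of arity $k$. A *triple of level $k$* is $\theta=(\alpha,\beta,\gamma)\in X_k\times Y_k\times Z_k$ with $\alpha$ increasing. Since $\lfloor n/3\rfloor\ge n/5$, the number of such triples is

$$M_k\ \ge\ \frac{m_k^3}{125\,k!}\ \ge\ \frac{m_k^2(m_k+1)}{250\,k!}.$$

Hence $\sum_k M_k\ge N/250$.

Let $D_\theta$ be the domain with the single well-formed feature

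$$\langle k,\{\gamma\},\{(\alpha,0),(\gamma,0),(\beta,1)\}\rangle .$$

Fix a $k$-tuple $o$. Let $\tau_\theta$ be a trace whose actions match at $o$ first $\alpha$, then each pattern of $Z_k\setminus\{\gamma\}$ once, and finally $\beta$. All remaining argument positions are filled with fresh objects, each used once.

*Claim.* If the level of $\theta'$ is at least that of $\theta$, then $D_{\theta'}$ rejects $\tau_\theta$ iff $\theta'=\theta$.

Let $\theta'=(\alpha',\beta',\gamma')$, and let $o'$ be a tuple whose length is the level of $\theta'$. If $o'$ is not a permutation of $o$, it contains an object outside $o$. Then at most one edge matches a pattern at $o'$. That pattern carries at most one test, so a coloring exists.

Suppose that $o'$ is a permutation of $o$. The middle edges match distinct patterns at $o'$. Only the first edge can match $\alpha'$, and only the last can match $\beta'$. If a middle edge matches $\gamma'$, color the nodes before it 0 and those after it 1. This satisfies all tests. Otherwise the coloring must be constant, and no constant works iff both $\alpha'$ and $\beta'$ are matched. As $\alpha$ and $\alpha'$ are increasing, the first edge matches $\alpha'$ at $o'$ iff $o'=o$ and $\alpha'=\alpha$. At $o$, the pattern $\beta'$ is matched iff $\beta'=\beta$, and $\gamma'$ is unmatched iff $\gamma'=\gamma$. This proves the claim.

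Let the hidden domain have no predicates, so that it accepts every trace.

*Item 1.* Present all traces $\tau_\theta$ in order of nondecreasing level. By the claim, $D_\theta$ accepts the predecessors of $\tau_\theta$ and rejects $\tau_\theta$. A sound learner must therefore reject every trace in the sequence.

*Item 2.* Choose $k$ with $M_k\ge N/(250(r+1))$. Give each trace of level $k$ probability $2\varepsilon/M_k$, and give the remaining mass to the empty trace. By the claim, the learner rejects every trace of level $k$ that it has not seen. Rejection probability at most $\varepsilon$ thus requires at least $M_k/2$ non-empty draws. With $\ell$ draws, Markov's inequality bounds the probability of this by $4\varepsilon\ell/M_k$. Confidence $1/2$ requires $\ell\ge M_k/(8\varepsilon)$. ∎

**Proof of Theorem 11.** *Item 1.* For each anchor pair, maintain a subspace $U_{\alpha\beta}$, initially zero. Ask for a bit $b$ and a well-formed feature $\langle k,B,R\rangle$ such that

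- the feature is consistent with $T$;
- $R$ contains $(\alpha,0)$ and $(\beta,b)$;
- $(B,b)\notin U_{\alpha\beta}$.

These conditions can be checked in polynomial time, so an NP oracle finds a witness, bit by bit, if there is one. Add the feature to $D^*_T$, enlarge $U_{\alpha\beta}$ by $(B,b)$, and repeat until no witness exists. Each witness raises a dimension, so at most $N$ features are added.

The domain $D^*_T$ is well-formed and accepts $T$. By Theorem 8, $L(\hat D_T)\subseteq L(D^*_T)$.

Now let $G\in L(D^*_T)$. Dropping tests shows that each chosen vector lies in $W_{\alpha\beta}(G)$, so $U_{\alpha\beta}\subseteq W_{\alpha\beta}(G)$. Let $f_{\alpha\beta}(w)$ be a reduct of a feature $f$ of $D$. After the same reordering and complementing, $f$ meets the first two conditions above with $(B,b)=w$. Since no witness remains, $w\in U_{\alpha\beta}$. By Theorem 4, $f$ is consistent with $G$. Hence $G\in L(D)$.

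Item 1 of Theorem 8 and items 1–3 of Theorem 9 follow for $D^*_T$ from the two inclusions. The proofs of the remaining items use only soundness and Lemma 13, and apply unchanged.

*Item 2.* Given clauses of three distinct unnegated variables, it is NP-complete to decide whether some assignment makes exactly one variable true in each clause (Garey and Johnson 1979, problem LO4). Take a non-empty formula of this kind. Use nullary actions $a_0$ and $g$, and one action $u_i$ per variable. Let $T$ contain

- the trace $a_0$;
- the trace $a_0u_i$ for each variable;
- the trace $a_0u_iu_ju_lg$ for each clause $\{i,j,l\}$.

The set $T$ is complete for the instance with one initially false atom that $a_0$ requires to be false and adds, and that no other action mentions. So the algorithm returns a well-formed instance $Q$ satisfying (S1). We show that $g$ is inapplicable after $a_0$ in $Q$ iff the formula has a solution.

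Suppose that it has one. Consider the instance with a single atom $p$, initially false. The actions of the true variables require $\neg p$ and add $p$, and $g$ requires $p$. The set $T$ is complete for this instance too, and $g$ is inapplicable there after $a_0$. The algorithm sees only $T$, so by (S2) the same holds in $Q$.

Conversely, let $\lambda$ be a precondition of $g$ in $Q$ that is false after $a_0$. No $u_i$ has the effect $\neg\lambda$, since it would require $\lambda$ while $a_0u_i$ is applicable. In each clause trace, $\lambda$ holds before $g$, so one of the three variable actions has the effect $\lambda$. Two cannot have it, because the second would require $\neg\lambda$. The variables whose actions have the effect $\lambda$ thus form a solution. ∎

**Proof of Theorem 12.** *Item 1.* We build a candidate predicate $q$ for each choice of a trace $\tau\in T$, a position $0\le i\le|\tau|$, a ground action $g$ in $T$, and a pattern $\beta$ of its action name. Let $o$ be the tuple at which $g$ matches $\beta$. Let $S$ be the set of patterns matched at $o$ by the actions of $\tau$ after position $i$.

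The predicate $q$ has the arity of $\beta$, and its only occurrence as a precondition is that $\beta$ requires $q$. Its effects, over the patterns of that arity, and its initial values are as follows.

- If $i=0$, all patterns outside $S$ add $q$. Initially, $q(o)$ is false and all other $q$-atoms are true.
- If $i\ge1$, the candidate is built only if the $i$-th action matches a pattern $\gamma\notin S$ at $o$. Then $\gamma$ deletes $q$, all patterns outside $S\cup\{\gamma\}$ add $q$, and all $q$-atoms are initially true.

In both cases $q(o)$ is false after $\tau$. Keep the candidates whose precondition is never violated along the traces of $T$. There are polynomially many candidates, and only atoms mentioned by actions in $T$ need to be stored. The construction therefore takes polynomial time, and it satisfies (S1).

For (S2), suppose that $g$ is inapplicable after $\tau$ in the hidden instance. After complementing a hidden predicate if necessary, $g$ requires an atom $p(o)$ through a pattern $\beta$, and $p(o)$ is false after $\tau$. Let $i$ be the last position of $\tau$ with an effect on $p(o)$, or 0 if there is none. Then no pattern in $S$ affects $p$. If $i=0$, the atom $p(o)$ is initially false. If $i\ge1$, the pattern $\gamma$ deletes $p$ and hence is not in $S$. So the candidate $q$ for this choice is built.

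Along every trace of $T$, and for every tuple $o'$, $p(o')$ implies $q(o')$. This holds initially. An action that matches no pattern at $o'$, or a pattern of $S$, changes neither atom. One that matches $\gamma$ makes both false. Any other makes $q(o')$ true. Since $\beta$ requires $p$ in the hidden domain, the candidate is kept, and it blocks $g$ after $\tau$.

*Item 2.* Use the actions $a_0,g,c_1,\dots,c_{2j}$. For each set $S$ of $j$ indices, let $\tau_S$ consist of $a_0$, then the $c_i$ with $i\in S$, then $g$. Let $D_S$ have one atom, which $a_0$ deletes, each $c_i$ with $i\notin S$ adds, and $g$ requires. Then $D_S$ accepts $\tau_{S'}$ iff $S'\ne S$. All these traces are valid in the domain with no predicates. When they are presented in any order, a sound learner must reject each $\tau_S$, because $D_S$ accepts all of its predecessors. ∎
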